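# Arithmetic Privacy Loss in the PPSC Linear Equation Solver: Recovering Random Rational Equations from Exact Averages

Claude

*Autonomous unpublished manuscript*

## Abstract

The Privacy-Preserving-Summation-Consistent (PPSC) solver for network linear equations masks the node states and publishes their averages. Over the real numbers, the averages leave the nodes free to deny their equations. We ask whether this remains true when the coefficients have finitely many digits. Let $n$ nodes hold consistent equations in a fixed number $m\ge4$ of unknowns, with coefficient vectors drawn independently and uniformly from the primitive integer vectors of length at most $B$. Let the averages be computed exactly from a generic initial value, and let $B\to\infty$. We show that the threshold for recovering the entire unordered set of equations from the averages is
$$n=\exp\big((\sqrt2+o(1))\sqrt{\log B\log\log B}\big).$$
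Recovery succeeds with high probability below this size and fails above it. For $n=\lceil B^\theta\rceil$ with $0<\theta<2$, we determine which equations can be recovered, up to $o(n)$ exceptions. For $1\le\theta<2$ their fraction tends to $\log(2/\theta)$. The loss is caused by the normalization in the local projections, whose prime factors survive summation.

## 1 Introduction

Solving a linear equation whose rows are spread over a network is a basic task of distributed computing. The standard solvers alternate between averaging the node states and projecting each state onto a local hyperplane [2, 3]. Liu, Wu, Manchester and Shi [1] pointed out that the resulting trajectories can disclose the hyperplanes. As a remedy they introduced the PPSC mechanism, which masks the states without changing their sum. Inserting it before every averaging step gives an exact solver, and they argued that the nodes thereby gain plausible deniability about their equations.

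The averages in this solver depend on the coefficients only through one $m\times m$ matrix, the sum of the $n$ local projection matrices. For large $n$ this matrix has a continuum of decompositions, which supports the claim of deniability. However, actual coefficients have finitely many digits, as do those in the examples of [1]. Each projection is then a rational matrix with its own denominator, and fractions with unrelated denominators can be separated after they have been added.

In this paper, we determine how many nodes it takes to hide such equations. We assume exact arithmetic, a fixed number $m\ge4$ of unknowns, and independent uniform rows of height at most $B$. The main results are as follows.

- We locate the threshold for total loss, including the constant in its exponent. Below it, any node can recover the unordered set of all equations from $m+2$ consecutive averages, whichever PPSC mechanism is used. Above it, no estimator can do so from the averages. The threshold exceeds every power of the number of digits.
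- For networks of size $B^\theta$, $0<\theta<2$, we give a criterion in terms of prime factors that separates the recoverable equations from the others, up to $o(n)$ exceptions. A positive fraction is recoverable throughout this range.

We also note that rounding each normalizing constant to a power of two removes the effect. The averages then carry vanishing information about each equation as soon as $n/\log B\to\infty$.

Section 2 introduces the model and related works. Section 3 treats total privacy loss, and Section 4 treats partial loss and the remedy. Section 5 concludes the paper. All proofs are in the appendices.

**Notation.** The letter $p$ denotes a prime, and $\pi(w)$ is the number of primes up to $w$. For a positive integer $d$, we write $\omega(d)$ for the number of its distinct prime factors, $\operatorname{rad}d$ for their product, and $\sigma(d)$ for the sum of its divisors. An integer vector is primitive if its entries have no common factor. Logarithms are natural, $H$ is entropy, and $I$ is mutual information. Both $f\ll g$ and $f=O(g)$ mean $|f|\le Cg$, where $C$ depends only on $m$ and other fixed parameters. Limits are taken as $B\to\infty$. We put
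$$X=B^2,\qquad \ell=\log B,\qquad L=\exp\sqrt{\ell\log\ell}.$$

## 2 The PPSC Solver and Its Eavesdroppers

### 2.1 The Solver

Node $j\in\{1,\dots,n\}$ holds an equation $h_j^\top\mathbf y=z_j$ with $h_j\in\mathbb R^m\setminus\{0\}$, and the equations have a common solution $\mathbf y^*$. As in [1], proportional equations are identified. Write
$$N(h)=h^\top h,\qquad P(h)=\frac{hh^\top}{N(h)},\qquad N_j=N(h_j),\qquad S=\sum_{j=1}^nP(h_j).$$

In each round of the solver of [1, Section 4.2], the nodes mask their states by a PPSC mechanism and compute the average $\bar{\mathbf y}(t)$ of the masked states. Each node then projects this average onto its own hyperplane. Since masking preserves the sum,
$$\bar{\mathbf y}(t+1)=\bar{\mathbf y}(t)-\tfrac1nS\big(\bar{\mathbf y}(t)-\mathbf y^*\big).\tag{1}$$

We consider an eavesdropper who knows $n$ and observes the averages exactly. Every node has this information, so our attacks apply to every graph and every PPSC mechanism. Our impossibility results concern the averages alone, and a particular mechanism may leak more.

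### 2.2 Rational Datasets

A nonzero rational row is proportional to a primitive integer vector, unique up to sign, whose length is called its *height*. Let $\mathcal H$ be the set of primitive vectors in $\mathbb Z^m$ of length at most $B$, modulo sign. Its size is of order $B^m$.

**Definition 1.** In the *random rational model*, $m\ge4$ is fixed, $n\ge m$, and $h_1,\dots,h_n$ are independent and uniform in $\mathcal H$. The bound $B$ is public, the vectors $\mathbf y^*$ and $\bar{\mathbf y}(0)$ are deterministic, and $z_j=h_j^\top\mathbf y^*$.

By (1), the averages are a function of $S$. The converse also holds.

**Proposition 1.** *In the random rational model, for every $\mathbf y^*$ and almost every $\bar{\mathbf y}(0)$, the averages $\bar{\mathbf y}(0),\dots,\bar{\mathbf y}(m+1)$ determine $S$ and $\mathbf y^*$ with probability $1-O(1/B)$.*

We therefore take $S$ as the observation. Since $\mathbf y^*$ is known, recovering $h_j$ amounts to recovering the whole equation.

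### 2.3 Privacy Notions and Related Works

A real positive semidefinite matrix whose trace is an integer $k$, at least its rank, is a sum of $k$ rank-one orthogonal projections [14, 15]. Suppose $n>m$ and $S\succeq\mathbf I$. Applying this fact to $S-P(a)$ shows that a node can claim *any* real row $a$ without contradicting the averages. In this sense the deniability proposed in [1] is complete over the reals. Our question is what remains of it when the number of digits is known.

The PPSC approach was developed further in [4], where the privacy guarantee for the mechanism compares inputs with equal sums. A different private solver was given in [5]. Attacks on aggregated data have been studied in federated learning [6, 7], including lattice attacks based on hidden subset sums [8, 9]. They factor a matrix of aggregates, and the number of hidden vectors is limited by the dimensions of that matrix. Here the matrix has fixed size while $n$ grows. That a privacy argument over the reals can fail for the numbers actually used was shown, for a different reason, by Mironov [10].

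Our analysis borrows from Pomerance's problem on square products of random integers [11, 12, 13]. Repeatedly removing integers that have an unshared prime factor is standard there, as is the optimization that produces powers of $L$. For integers up to $B^2$, that problem has threshold $L^{2+o(1)}$. Ours is smaller because one unshared prime need not identify a row: the product of such primes has to exceed about $B$.

## 3 Total Privacy Loss

### 3.1 Denominators

**Definition 2.** For a rational matrix $A$, let $[A]_p$ be its class modulo the matrices whose entries have denominators prime to $p$. A point $h\in\mathcal H$ *matches $A$ at $p$* if $p\mid N(h)$ and $[P(h)]_p=[A]_p$.

These classes are additive, and $[P(h)]_p\ne0$ exactly when $p\mid N(h)$. Hence $h_j$ matches $S$ at every prime that divides $N_j$ and no other $N_i$.

**Example 1.** The effect is already visible with two unknowns. Example 2 of [1] has the rows $(3,-1)$, $(1.5,0.8)$, $(-2,1.5)$ and $(-1.2,4)$, for which
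$$S=\frac1{2\cdot5^2\cdot17^2\cdot109}\begin{bmatrix}3781877&-1008039\\-1008039&2518323\end{bmatrix}.$$
Reducing at the two largest prime powers gives
$$109\,S\equiv\begin{bmatrix}9&-30\\-30&100\end{bmatrix}\pmod{109},\qquad 289\,S\equiv\begin{bmatrix}225&120\\120&64\end{bmatrix}\pmod{289}.$$
These are the matrices $hh^\top$ for $h=(3,-10)$ and $h=(15,8)$, which are proportional to the fourth and second rows. Subtracting their projections leaves $\frac1{50}\left[\begin{smallmatrix}77&-39\\-39&23\end{smallmatrix}\right]$. Its only decomposition into two rank-one projections gives the other two rows.

### 3.2 The Threshold

We will see that matching at an odd prime $p$ confines a row to a lattice of index $p^m$. In a large network the small primes are shared and cannot be used at first. They become usable after other rows have been found and subtracted, which suggests the following procedure.

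Fix $0<\epsilon<1$ and put $\gamma=\epsilon/10$. Choose $2=a_0>a_1>\dots>a_K=\sqrt2/4$ with consecutive gaps at most $\gamma$, and let $w_k=L^{a_k}$.

**Peeling Decoder**

1. Set $S^\flat\gets S$ and $k\gets0$.
2. Accept every $h\in\mathcal H$ that satisfies $w_k^{\omega(N(h))}\le B^{1-3\gamma}$ and $\prod_p(p/w_k)\ge B^{1+\gamma}$, where the product is over the primes $p>w_k$ at which $h$ matches $S^\flat$.
3. Subtract from $S^\flat$ the projections of the points just accepted.
4. If $k<K$, set $k\gets k+1$ and return to Step 2. Otherwise output all accepted points.

**Theorem 1.** *Consider the random rational model and fix $0<\epsilon<1$.*

*(i) If $n\le L^{\sqrt2-\epsilon}$, then with probability $1-o(1)$ the rows are distinct and the Peeling Decoder outputs exactly $\{h_1,\dots,h_n\}$.*

*(ii) If $n\ge L^{\sqrt2+\epsilon}$, then every estimator based on $S$ returns the multiset $\{h_1,\dots,h_n\}$ with probability $o(1)$.*

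The decoder examines single rows rather than datasets. When it succeeds it takes $B^{m+o(1)}$ operations, with no exponential dependence on $n$.

## 4 Partial Privacy Loss and a Remedy

### 4.1 Exposed Equations

Above the threshold of Theorem 1, many equations are still lost. A prime $p>n$ is usually unshared and narrows down its row by a factor $p^m$. On the other hand, the eavesdropper does not know to which of the $n$ rows it belongs. This motivates the following definition.

**Definition 3.** A point $h\in\mathcal H$ is *exposed* if
$$\prod_{p\mid N(h),\ p>n}\frac{p^m}{n}>\frac{B^m}{n}.$$

**Theorem 2.** *Consider the random rational model with $n=\lceil B^\theta\rceil$, where $0<\theta<2$ is fixed.*

*(i) From $S$ one can compute a set whose symmetric difference with the set of exposed rows has expected size $o(n)$.*

*(ii) Every list of at most $n$ points computed from $S$ contains, in expectation, only $o(n)$ of the rows that are not exposed.*

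*(iii) If $\theta\ge1$, then $h$ is exposed if and only if $N(h)$ has a prime factor larger than $n$, and the expected fraction of exposed rows tends to $\log(2/\theta)$. If $\theta<1$, this fraction is at least $\log2-o(1)$.*

Thus in a network of $B$ nodes, one matrix of fixed size discloses about 69% of the equations.

### 4.2 A Common Denominator

Suppose node $j$ replaces its projection by
$$\mathbf y\mapsto\mathbf y-c_j(h_j^\top\mathbf y-z_j)h_j,\qquad c_j=2^{-\lceil\log_2N_j\rceil}.$$
Then (1) holds with $S'=\sum_jc_jh_jh_j^\top$ in place of $S$, and $S/2\preceq S'\preceq S$. For nonsingular $S$ the solver still converges to $\mathbf y^*$, with contraction factor at most $1-\lambda_{\min}(S)/(2n)$. A standard entropy bound shows what is gained.

**Proposition 2.** *In the random rational model,*
$$I(h_1;S)\ll\frac{B^2+\log n}{n},\qquad I(h_1;S')\le\frac{m^2\log(4nB^2+1)}{n}.$$

Together with Theorem 2, the first bound shows that the original solver needs $B^{2+o(1)}$ nodes to hide a typical equation. For the modified solver, $n/\log B\to\infty$ suffices.

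### 4.3 Limits of the Attacks

Since $S$ is symmetric in the rows, it does not reveal who holds which equation. The labelled dataset therefore remains private in the strict sense of [1, Definition 1]. Under Theorem 1(i), however, only this assignment remains secret.

The attacks also need high precision. The entries of $S$ have denominators at most $B^{2n}$, so approximations with error below $B^{-4n}/2$ determine them. Conversely, counting datasets shows that total recovery in Theorem 1(i) needs order $n\log B$ bits per entry. We make no claim about attacking large networks whose averages are rounded to a fixed word length.

## 5 Conclusions

We have shown that, in exact arithmetic, the PPSC solver protects random rational equations far less than its analysis over the reals suggests. For $m\ge4$, the averages disclose all equations up to network size $L^{\sqrt2+o(1)}$, and a positive fraction up to size $B^{2-\epsilon}$. Better masks cannot help, because the loss is in the sum itself, but a common denominator does. The thresholds for $m=2,3$ are left open.

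## Appendices

### A. Proof of Proposition 1

The differences $\mathbf e(t)=\bar{\mathbf y}(t+1)-\bar{\mathbf y}(t)$ satisfy $\mathbf e(t+1)=(\mathbf I-S/n)\mathbf e(t)$. Suppose that $S$ is nonsingular with simple eigenvalues, and that $\bar{\mathbf y}(0)-\mathbf y^*$ is orthogonal to no eigenvector. Then $\mathbf e(0),\dots,\mathbf e(m-1)$ form a basis. Their images determine $S$, and (1) then gives $\mathbf y^*$. There are countably many rational $S$, so the second assumption excludes only a null set of initial values.

For the first assumption, condition on $h_{m+1},\dots,h_n$. After clearing denominators, the product of the determinant and the discriminant of $S$ is a polynomial of degree $O(1)$ in $h_1,\dots,h_m$. It is nonzero, since by Section 2.3 a sum of $m$ real rank-one projections can be any positive definite matrix of trace $m$. By the Schwartz–Zippel lemma it vanishes with probability $O(1/B)$. ∎

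### B. Arithmetic Lemmas

Let $r_m(M)$ count the representations of $M$ as a sum of $m$ squares. We use two classical results [16, 17]. Jacobi's formula states that $r_4(M)=8\sum_{d\mid M,\,4\nmid d}d$. For $m\ge5$, the Hardy–Littlewood formula states that
$$r_m(M)=C_mM^{m/2-1}\big(\mathfrak S(M)+o(1)\big)\qquad(M\to\infty).$$
Here $\mathfrak S$ lies between positive constants. It is a uniformly convergent series $1+\sum_{k\ge2}A_k$, in which $A_k$ has period $k$ and mean zero.

With $\sigma(dM)\le\sigma(d)\sigma(M)$, these results give
$$\Pr(N_1=M)\ll\ell/X\quad\text{for all }M,\tag{2}$$
$$\Pr(N_1=M)\gg1/X\quad\text{for odd squarefree }M\in[X/2,X],\tag{3}$$
$$\#\{v\in\mathbb Z^m:0<\|v\|\le R,\ d\mid N(v)\}\ll R^m\sigma(d)/d^2.\tag{4}$$
We also use the prime number theorem, Mertens' estimate for $\sum1/p$, and the fact that an integer of size $B^{O(1)}$ has $B^{o(1)}$ divisors.

For $\mathcal U\subset\mathcal H$, put $S_{\mathcal U}=\sum_{j:\,h_j\in\mathcal U}P(h_j)$. For an odd squarefree divisor $r$ of $N(h)$, put
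$$\Lambda_r(h)=\{ch+rv:\ c\in\mathbb Z,\ v\in\mathbb Z^m,\ r\mid h^\top v\}.$$
This lattice resembles the one in Kneser's neighbor construction.

**Lemma 1.** *(i) The lattice $\Lambda_r(h)$ has index $r^m$ in $\mathbb Z^m$ and contains $r^2\mathbb Z^m$. It contains every $h'\in\mathcal H$ that matches $P(h)$ at all $p\mid r$.*

*(ii) As $h$ ranges over the points with $p\mid N(h)$ and $p^2\nmid N(h)$, the class $[P(h)]_p$ takes at most $2p^{m-1}$ values.*

*(iii) Given $[S_{\mathcal U}]_p$ for all $p>w$, there are at most $(2nX^{\pi(w)}+1)^{m^2}$ possible values of $S_{\mathcal U}$.*

*Proof.* (i) The vectors $rv$ with $r\mid h^\top v$ form a lattice of index $r^{m+1}$ containing $r^2\mathbb Z^m$, and $h$ has order $r$ modulo this lattice. This gives the index. Comparing indices then gives $\Lambda_r(h)=\bigcap_{p\mid r}\Lambda_p(h)$.

Write $N(h)=p^es$ with $p\nmid s$. By primitivity, $p^e$ is the additive order of $[P(h)]_p$. Matching therefore implies $N(h')=p^es'$ with $p\nmid s'$, and
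$$s'hh^\top\equiv s\,h'h'^\top\pmod{p^e}.$$
Using a coordinate of $h$ prime to $p$, we find $h'=ch+p^ev$ with $p\nmid c$ and $s'\equiv c^2s\pmod{p^e}$. Expanding $N(h')$ gives $s'=c^2s+2c\,h^\top v+p^eN(v)$. Hence $p^e\mid h^\top v$, and $h'\in\Lambda_p(h)$.

(ii) The class is determined by $pP(h)$ modulo $p$. This is a nonzero multiple of $hh^\top$, so it is specified by an isotropic line and one of $p-1$ scalars. The number of choices equals the number of nonzero solutions of $N(v)\equiv0\pmod p$, which is at most $2p^{m-1}$.

(iii) Let $Q=\prod_{p\le w}p^{\lfloor\log X/\log p\rfloor}\le X^{\pi(w)}$. Each entry lies in $[-n,n]$ and in a known coset of $Q^{-1}\mathbb Z$. ∎

Fix a small $\delta>0$. Call $h\in\mathcal H$ *regular* if

- $\operatorname{rad}N(h)\ge B^{2-\delta}$, and
- for every odd squarefree $r\mid N(h)$, the lattice $\Lambda_r(h)$ contains at most $B^\delta(B/r)^m$ points of $\mathcal H\setminus\{h\}$.

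Lemma 1(i) yields the following uniqueness property.

**(U)** If $h$ is regular and $h'\in\mathcal H$ matches $P(h)$ at odd primes whose product exceeds $B^{1+\delta}$, then $h'=h$.

**Lemma 2.** *The row $h_1$ is regular with probability at least $1-B^{-\delta/4+o(1)}$.*

*Proof.* If $\operatorname{rad}M<B^{2-\delta}$, then $M<B^{2-\delta/2}$ or $M$ has a square divisor exceeding $B^{\delta/2}$. There are $O(XB^{-\delta/4})$ such $M\le X$, so (2) handles the first condition.

For the second condition, let $T(R)$ count the triples $(h,h',r)$ with $h\ne h'$ in $\mathcal H$, $r\ge R$ an odd squarefree divisor of $N(h)$, and $h'\in\Lambda_r(h)$. We claim that, uniformly in $1\le R\le X$,
$$T(R)\le B^{o(1)}(X/R)^m.\tag{5}$$
A point that violates the condition for some $r\in[R,2R)$ contributes at least $B^\delta(B/2R)^m$ triples. So (5), summed over dyadic $R$, leaves at most $B^{m-\delta+o(1)}$ violating points, as required.

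To prove (5), write $h'=ch+rv$ with $r\mid h^\top v$. Let $\Gamma=\mathbb Zh+\mathbb Zv$, a planar lattice of some covolume $\Delta$. Its sublattice $\Gamma'=\mathbb Zh+\mathbb Zh'$ has index $r$, so $r\Delta\le X$. A reduced basis $a,b$ of $\Gamma$ satisfies $\Delta\le\|a\|\|b\|\le2\Delta\le2X/R$. Given $a,b$, we count the remaining choices.

*Choice of $r$.* It divides $\Delta^2=N(h)N(v)-(h^\top v)^2$, so there are $B^{o(1)}$ choices.

*Choice of $\Gamma'$.* It is determined by its images in $\Gamma/p\Gamma$ for $p\mid r$. Each image is a line orthogonal modulo $p$ to all of $\Gamma$. This line is unique unless the inner product vanishes modulo $p$. In that case $p$ divides $g(a,b):=\gcd(N(a),N(b))$, and there are $p+1$ lines. So there are at most $B^{o(1)}g(a,b)$ choices.

*Choice of $h,h'$.* A planar lattice of covolume $V$ has $O(X/V)$ bases of vectors of length at most $B$. Indeed, the first vector has length at least $V/B$. There are $O(1+Y^2/V)$ primitive vectors with length in $[Y,2Y)$, and each has $O(B/Y)$ completions. Summing over dyadic $Y\in[V/B,B]$ gives the bound. Here $V=r\Delta\ge R\|a\|\|b\|/2$.

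Consequently,
$$T(R)\le B^{o(1)}\frac XR\sum_{\|a\|\|b\|\le2X/R}\frac{g(a,b)}{\|a\|\|b\|}.$$
For fixed $a$, applying (4) to each divisor of $N(a)$ gives $\sum_{0<\|b\|\le Y}g(a,b)\le B^{o(1)}Y^m$. Splitting $\|a\|$ and $\|b\|$ dyadically, we bound the displayed sum by $B^{o(1)}(X/R)^{m-1}$. This proves (5). ∎

The last lemma bounds the probability of an accidental match.

**Lemma 3.** *Fix a set $\mathcal U$ of regular points, a point $h\in\mathcal H$, and an odd squarefree $q\mid N(h)$. Let $E$ be the event that $h$ matches $S_{\mathcal U}$ at all $p\mid q$. Let $E'$ be the event that, in addition, $\gcd(q,N_j)\le B^{1+2\delta}$ whenever $h_j\in\mathcal U$. For a constant $C=C(m)$,*
$$\Pr(E')\le B^{6m\delta}(Cn)^{\omega(q)}q^{-m}.\tag{6}$$
*If all prime factors of $q$ exceed $n$, then also*
$$\Pr(E)\le B^{6m\delta}C^{\omega(q)}\big(n^{\omega(q)}q^{-m}+nB^{-m}\big).\tag{7}$$

*Proof.* Prescribe nonzero classes at the primes of an odd squarefree $r$. If a regular point $g$ has these classes, then all points having them lie in $\Lambda_r(g)$. So the probability that a row is regular and has these classes is at most
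$$\begin{cases}C_0r^{-m},&r\le\sqrt B,\\ C_0B^{2m\delta}r^{-m},&\sqrt B<r\le B^{1+2\delta},\\ C_0B^{-m},&r>B^{1+2\delta},\end{cases}\tag{8}$$
for some $C_0=C_0(m)\ge1$. The first case uses periodicity modulo $r^2\le B$, and the others use the regularity of $g$.

On $E$, assign each $p\mid q$ to the largest index $j$ with $h_j\in\mathcal U$ and $p\mid N_j$. There are at most $n^{\omega(q)}$ assignments. Fix one, and let $r_j$ be the product of the primes assigned to $j$. Reveal the rows in order. For each $p\mid r_j$, the required value of $[P(h_j)]_p$ is determined by $h$ and the earlier rows. The assignment therefore has probability at most the product of the bounds (8) over those $r_j>1$.

Since $q\le B^2$, at most three of the $r_j$ exceed $\sqrt B$. On $E'$ none exceeds $B^{1+2\delta}$, and (6) follows.

In every other assignment, exactly one $r_j$ exceeds $B^{1+2\delta}$. It and its index can be chosen in at most $2^{\omega(q)}n$ ways, and it contributes $C_0B^{-m}$. Apart from the factor $B^{6m\delta}$, each remaining prime contributes at most $C_0np^{-m}\le C_0$. This gives (7). ∎

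### C. Proof of Theorem 1

(i) Take $\delta=\gamma/10$, and note that $n=B^{o(1)}$. Let $\mathcal U_{-1}$ be the set of regular points, and put
$$\mathcal U_k=\{h\in\mathcal U_{-1}:\ w_k^{\omega(N(h))}>B^{1-3\gamma}\},\qquad 0\le k\le K.$$
These sets decrease with $k$. We show that the rows left after stage $k$ are exactly those in $\mathcal U_k$.

**Step 1: few rows remain.** Suppose $w_k^{\omega(d)}\le B^\gamma$. If $h\in\mathcal U_k$ and $d\mid N(h)$, then $N(h)/d$ has at least $u=\lceil(1-4\gamma)\ell/\log w_k\rceil$ distinct prime factors. At most $(X/d)(\sum_{p\le X}1/p)^u/u!$ integers up to $X/d$ have this property. Since $\log u\sim\frac12\log\ell$ and $\sum_{p\le X}1/p\ll\log\ell$, (2) gives
$$\Pr(h_1\in\mathcal U_k,\ d\mid N_1)\le d^{-1}L^{-(1-4\gamma)/(2a_k)+o(1)}.\tag{9}$$

We deduce that, for $0\le k\le K$ and every $d\le B^\delta$ whose prime factors exceed $w_k$,
$$n\Pr(h_1\in\mathcal U_{k-1},\ d\mid N_1)\le w_kL^{-\gamma}/d.\tag{10}$$
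For $k=0$ this follows from (2). For $k\ge1$ we have $w_{k-1}^{\omega(d)}\le d^2\le B^\gamma$, so (9) applies. The inequality $a+1/(2a)\ge\sqrt2$ then gives
$$\sqrt2-10\gamma-\frac{1-4\gamma}{2a_{k-1}}\le a_{k-1}-4\gamma\le a_k-3\gamma,$$
which proves (10).

**Step 2: four likely events.** Each of the following has probability $1-o(1)$.

(a) *All rows are regular and none lies in $\mathcal U_K$.* This follows from Lemma 2 and from (9) with $d=1$, since $1/(2a_K)=\sqrt2$.

(b) *For $i\ne j$, $\gcd(N_i,N_j)\le B^\delta$.* By (2), the failure probability is $\ll n^2\sum_{d>B^\delta}(\ell/d)^2=o(1)$. Together with (a), this makes the rows distinct.

(c) *For all $j$ and $k$, the primes $p>w_k$ that $N_j$ shares with other rows in $\mathcal U_{k-1}$ have product at most $B^\delta$.*

To see this, condition on $h_j$ and fix a possible product $D>B^\delta$. Under (b), it splits into factors $d_s\le B^\delta$ that divide the values $N_i$ of distinct other rows in $\mathcal U_{k-1}$. There are at most $\omega(D)^{\omega(D)}\le\ell^{\omega(D)}$ splittings. By independence, (10) and $L^\gamma\le w_k\le L^2$, the probability is at most
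$$\prod_{p\mid D}\frac{\ell w_kL^{-\gamma}}p\le\prod_{p\mid D}\frac{w_k^{1-\gamma/3}}p\le D^{-\gamma/3}.$$
There are only $B^{o(1)}$ choices of $j$, $k$ and $D\mid N_j$.

(d) *The event $E'$ of Lemma 3, with $\mathcal U=\mathcal U_{k-1}$, occurs for no $k,h,q$ such that the primes of $q$ exceed $w_k$ and $\prod_{p\mid q}(p/w_k)\ge B^{1+\gamma}$.*

Since $m\ge4$, we have $Cn\le L^{\sqrt2}\le w_k^m$. By (6), each such event has probability at most $B^{6m\delta-m-m\gamma}$. There are $B^{m+o(1)}$ of them, and $6\delta<\gamma$.

**Step 3: induction.** Assume (a)–(d), and suppose stage $k$ starts with $S^\flat=S_{\mathcal U_{k-1}}$, as it does for $k=0$.

A row $h_j\in\mathcal U_{k-1}\setminus\mathcal U_k$ matches $S^\flat$ at all its unshared primes above $w_k$. By (c), its product in the decoder is at least
$$B^{-\delta}\,\frac{\operatorname{rad}N_j}{w_k^{\omega(N_j)}}\ge B^{1+3\gamma-2\delta}.$$
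So it is accepted.

Conversely, let $h$ be accepted, and let $q$ be the product of its matching primes above $w_k$. By (d), some $h_j\in\mathcal U_{k-1}$ has $\gcd(q,N_j)>B^{1+2\delta}$. After the shared primes are discarded, (c) shows that $h$ matches $P(h_j)$ at primes with product above $B^{1+\delta}$. By (U), $h=h_j$, and the first acceptance condition gives $h_j\notin\mathcal U_k$.

Thus stage $k$ accepts exactly the rows in $\mathcal U_{k-1}\setminus\mathcal U_k$. By (a), no row remains after stage $K$.

(ii) By revealing the surplus rows to the estimator, we may assume $n=\lceil L^{\sqrt2+\epsilon}\rceil$. Put $w=L^{1/\sqrt2}$. Partition $\mathcal H$ into *cells* according to the classes $[P(h)]_p$ for all $p>w$.

**Step 1: many rows lie in large cells.** Let $d$ range over the products of
$$u=\Big\lceil\frac{(1+\gamma)\ell}{(1-\gamma)\log w}\Big\rceil$$
distinct primes from $(w^{1-\gamma},w]$. Then $B^{1+\gamma}\le d\le B^{3/2}$. The reciprocals of the primes in this interval sum to at least $\gamma/2$, even after any $u$ of them are deleted. Hence $\sum_d1/d\ge(\gamma/2)^u/u!$.

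Let $\mathcal W$ consist of the points with $N(h)=dp$, for such a $d$ and a prime $p\in[X/2d,X/d]$. Here $w<p\le B^{1-\gamma}$, so these integers are distinct, odd and squarefree. By (3),
$$\Pr(h_1\in\mathcal W)\gg\frac{(\gamma/2)^u}{\ell\,u!}\ge L^{-1/\sqrt2-2\gamma}.$$

By Lemma 1(ii), $\mathcal W$ meets at most $2B^{m(1-\gamma)}$ cells. Those with fewer than $B^\gamma$ points have total probability $O(B^{-(m-1)\gamma})$, which is negligible in comparison. The number $J$ of rows in cells of size at least $B^\gamma$ is therefore binomial with mean at least $wL^{7\gamma}$. So $J\ge wL^{6\gamma}$ with probability $1-o(1)$.

**Step 2: counting.** Reveal the cell of every row. The rows are then independent and uniform in their cells. Any specified multiset has conditional probability at most $(n/B^\gamma)^J\le2^{-J}$. By Lemma 1(iii), $S$ has at most $e^{O(w\ell)}$ possible values. The conditional success probability is thus at most $e^{O(w\ell)}2^{-J}$, which tends to zero when $J\ge wL^{6\gamma}$. ∎

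### D. Proof of Theorem 2

Call a prime *large* if it exceeds $n$. The large primes of $h$ are those dividing $N(h)$, and there are at most $2/\theta$ of them. Put
$$\phi(h)=\sum_{p\mid N(h),\ p>n}\log\frac{p^m}n,\qquad\phi^*=\log\frac{B^m}n,\qquad\bar\phi=\min(\phi,\phi^*).$$
Thus $h$ is exposed when $\phi(h)>\phi^*$.

By (4), a given product $q$ of large primes divides $N_1$ with probability $O(1/q)$. For fixed $0<\epsilon<1$, it follows that
$$\Pr\big(|\phi(h_1)-\phi^*|\le\epsilon\ell\big)\ll\epsilon+o(1).\tag{11}$$
Indeed, this event requires at least one large prime. Once the others are fixed, it confines $\log p$ for the last one to an interval of length $2\epsilon\ell/m$. Now apply Mertens' estimate, noting that $\sum_{n<p\le X}1/p=O(1)$.

Call a large prime *bad* if it belongs to two rows or to an irregular row. The probability that $h_1$ has a bad prime is
$$\ll B^{-\delta/4+o(1)}+n\sum_{p>n}p^{-2}=o(1).$$
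So the expected numbers of bad primes, and of rows having one, are $o(n)$.

(i) Take $\delta=\epsilon/(7m)$. A *candidate* is a point $h$ with $\phi(h)>\phi^*+\epsilon\ell$ that matches $S$ at all its large primes. Output a maximal family of candidates whose sets of large primes are pairwise disjoint.

Call a candidate *false* if it is not a row. Suppose a false candidate has no bad prime. Each of its large primes then belongs to exactly one row, which is regular. By (U), the event $E'$ holds, where $\mathcal U$ is the set of regular points and $q$ is the product of the candidate's large primes. By (6), the expected number of such candidates is
$$\ll B^m\,B^{6m\delta}e^{-\phi^*}B^{-\epsilon}=nB^{-\epsilon/7}.$$
By disjointness, the outputs having a bad prime are no more numerous than the bad primes. So the expected number of false outputs is $o(n)$.

A row with $\phi>\phi^*+\epsilon\ell$ and no bad prime is a candidate. By maximality, it is omitted only if it shares a large prime with a false output. Each false output excludes at most $2/\theta$ such rows. With (11), the expected symmetric difference is $O(\epsilon n)+o(n)$. Letting $\epsilon$ tend to zero sufficiently slowly proves (i).

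(ii) Now fix $\delta$ independently of $\epsilon$. Let $\mathcal U$ consist of the regular points for which $N(h)$ is not divisible by the square of a large prime. By Lemma 2 and (4), $\Pr(h_1\notin\mathcal U)\le B^{-c}$ for some $c>0$. Give the estimator the pair $T=(S,S_{\mathcal U})$, and put
$$\mu(h)=\Pr(h_1=h\mid T),\qquad Z=\log\big(|\mathcal H|\,\mu(h_1)\big).$$
We bound $Z$ from above on average and from below with high probability. Together, the two bounds force it to be close to $\bar\phi(h_1)$.

**Step 1: the upper bound.** Replace each row by tokens as follows. If $h_j\notin\mathcal U$ or $h_j$ is exposed, its token is the point $h_j$. Otherwise its tokens are the pairs $(p,[P(h_j)]_p)$ for its large primes. The multiset of all tokens determines $S-S_{\mathcal U}$ and the classes of $S_{\mathcal U}$ at all large primes. By Lemma 1(iii), it leaves $e^{O(n)}$ possibilities for $T$.

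Let $K_\tau$ be the multiplicity of the token $\tau$. Put $\lambda_\tau=n/B^m$ for a point, and $\lambda_\tau=n/p^m$ for a pair with prime $p$. Then $\lambda_\tau\le1$, and Lemma 1(ii) gives $\sum_\tau\lambda_\tau=O(n)$. Comparison with the geometric distribution of mean $\lambda_\tau$ gives
$$H(K_\tau)\le\log(1+\lambda_\tau)+\mathbb E(K_\tau)\log(1+1/\lambda_\tau).$$

Each row has $O(1)$ tokens. Their values $\log(1/\lambda_\tau)$ sum to $\bar\phi(h_j)$ if $h_j\in\mathcal U$, and to at most $m\ell$ otherwise. Summing over $\tau$ gives $H(T)\le n\,\mathbb E\bar\phi(h_1)+O(n)$. By independence and symmetry of the rows,
$$\mathbb EZ=I(h_1;T)\le H(T)/n\le\mathbb E\bar\phi(h_1)+O(1).\tag{12}$$

**Step 2: the lower bound.** Let $E_h$ be the event that $h$ matches $S_{\mathcal U}$ at all its large primes. It is determined by $T$, and (7) gives $\Pr(E_h)\ll B^{6m\delta}e^{-\bar\phi(h)}$. Conditioning on $T$, we get
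$$\Pr\big(E_{h_1},\ Z<\bar\phi(h_1)-7m\delta\ell\big)\le\sum_{h\in\mathcal H}\frac{e^{\bar\phi(h)}B^{-7m\delta}}{|\mathcal H|}\Pr(E_h)\ll B^{-m\delta}.$$

The event $E_{h_1}$ holds whenever $h_1$ lies in $\mathcal U$ and has no bad prime, so it has probability $1-o(1)$. Moreover, $\bar\phi\le m\ell$ and $\Pr(Z<-t)\le e^{-t}$ for $t\ge0$. Hence
$$\mathbb E(\bar\phi(h_1)-Z)^+\le(7m\delta+o(1))\ell.$$
By (12), the same bound holds for $\mathbb E(Z-\bar\phi(h_1))^+$. Markov's inequality gives
$$\Pr\big(Z>\bar\phi(h_1)+\epsilon\ell/2\big)\le14m\delta/\epsilon+o(1).\tag{13}$$

**Step 3: lists.** Suppose $h_1$ is not exposed and the events in (11) and (13) do not occur. Then $Z\le\phi^*-\epsilon\ell/2$, so $\mu(h_1)\ll B^{-\epsilon/2}/n$. In a list of at most $n$ points, those with such a small posterior probability have total posterior probability $O(B^{-\epsilon/2})$. Therefore $h_1$ is unexposed and listed with probability at most
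$$O(\epsilon)+14m\delta/\epsilon+o(1).$$
Let $\delta\to0$ and then $\epsilon\to0$. The same bound holds for every row, which proves (ii).

(iii) A prime factor exceeding $\max(B,n)$ makes a point exposed, and $N(h)$ has at most one such factor. A point with no large prime is not exposed. This proves the criterion for $\theta\ge1$.

For the fractions, it suffices to show that for each fixed $\epsilon>0$,
$$\Pr(p\mid N_1)=(1+o(1))/p\quad\text{uniformly for }B<p\le B^{2-\epsilon}.\tag{14}$$
Indeed, Mertens' estimate then gives the stated values, since by (4) the primes above $B^{2-\epsilon}$ contribute $O(\epsilon)+o(1)$.

Let $V(R)$ count the nonzero integer vectors of length at most $R$, and let $V_p(R)=\sum_{1\le M\le R^2/p}r_m(pM)$. Take $R=B/g$ for a fixed positive integer $g$, so that $R^2/p\to\infty$.

For $m=4$, Jacobi's formula gives $V_p(R)=(p+1)V(R/\sqrt p)\sim V(R)/p$. For $m\ge5$, each fixed term $A_k(pM)$ of the singular series has period $k$ and mean zero in $M$. Summing the Hardy–Littlewood formula therefore gives $V_p(R)\sim V(R)/p$ again.

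Finally, apply Möbius inversion over the common factor $g\le B<p$ of the entries. The bound $V_p(B/g)\ll(B/g)^m/p$ from (4) justifies passing to the limit, and (14) follows. ∎

### E. Proof of Proposition 2

By independence and symmetry, $I(h_1;S)\le H(S)/n$, and likewise for $S'$. Lemma 1(iii) with $w=X$ gives $H(S)\ll X+\log n$. Each entry of $S'$ is a multiple of $2^{-\lceil\log_2X\rceil}$ in $[-n,n]$, so $H(S')\le m^2\log(4nX+1)$. ∎

## References

[1] Y. Liu, J. Wu, I. Manchester, and G. Shi, "Dynamical privacy in distributed computing, Part I: Privacy loss and PPSC mechanism," arXiv:1902.06966, 2019.

[2] A. Nedić, A. Ozdaglar, and P. A. Parrilo, "Constrained consensus and optimization in multi-agent networks," *IEEE Trans. Automatic Control*, vol. 55, 2010.

[3] S. Mou, J. Liu, and A. S. Morse, "A distributed algorithm for solving a linear algebraic equation," *IEEE Trans. Automatic Control*, vol. 60, 2015.

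[4] L. Wang, Y. Liu, I. Manchester, and G. Shi, "Differentially private distributed computation via public-private communication networks," arXiv:2101.01376, 2021.

[5] S. Gade, J. Liu, and N. H. Vaidya, "A private and finite-time algorithm for solving a distributed system of linear equations," arXiv:2004.04680, 2020.

[6] M. Lam et al., "Gradient disaggregation: Breaking privacy in federated learning by reconstructing the user participant matrix," arXiv:2106.06089, 2021.

[7] D. I. Dimitrov et al., "SPEAR: Exact gradient inversion of batches in federated learning," arXiv:2403.03945, 2024.

[8] Q. Li et al., "Perfect gradient inversion in federated learning: A new paradigm from the hidden subset sum problem," arXiv:2409.14260, 2024.

[9] W. Yu, C. Ji, J. Bjerva, and Q. Li, "When topology betrays privacy: Lattice-based reconstruction attacks on secure aggregation in decentralized federated learning," arXiv:2609.08476, 2026.

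[10] I. Mironov, "On significance of the least significant bits for differential privacy," *Proc. ACM CCS*, 2012.

[11] C. Pomerance, "Multiplicative independence for random integers," in *Analytic Number Theory*, vol. 2, Birkhäuser, 1996.

[12] E. Croot, A. Granville, R. Pemantle, and P. Tetali, "On sharp transitions in making squares," *Annals of Mathematics*, vol. 175, 2012.

[13] P. Balister, B. Bollobás, and R. Morris, "The sharp threshold for making squares," *Annals of Mathematics*, vol. 188, 2018.

[14] P. A. Fillmore, "On sums of projections," *J. Functional Analysis*, vol. 4, 1969.

[15] K. Dykema et al., "Ellipsoidal tight frames and projection decompositions of operators," *Illinois J. Mathematics*, vol. 48, 2004.

[16] E. Grosswald, *Representations of Integers as Sums of Squares*, Springer, 1985.

[17] R. C. Vaughan, *The Hardy–Littlewood Method*, 2nd ed., Cambridge University Press, 1997, Chapter 2.
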